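# Order-Free Certification of Structural Generators: Learning Causal Mechanisms by Guessing Which Variables Were Randomized

Claude

*Autonomous unpublished manuscript*

## Abstract

A structural generator is built from mechanisms but judged by the joint laws it produces under intervention. Chain rules connect the two when the generator and the true system share a causal order. We prove a chain rule that needs no shared order. For acyclic models on $d$ variables with regular output distributions, squared Hellinger distance is at most $O(\log d)$ times the total squared error of the mechanisms. The logarithm is necessary up to a factor $(\log\log d)^2$. It follows that the discrepancy found by an adversary who intervenes at random equals the total mechanism error, up to this logarithm. Neither sparsity nor faithfulness is assumed.

The result removes the search over graphs from causal generative learning. For mechanism classes of metric entropy $k$, including neural networks, $O(d^2)$ binary classification fits and $\widetilde O(dk/\varepsilon^2)$ samples produce an acyclic generator with average interventional error $\varepsilon$. Up to logarithms, this rate is optimal even for a learner that knows the graph and chooses experiments adaptively.

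**Keywords:** structural causal models; model falsification; Hellinger distance; chain rule; contrastive estimation; minimax rates.

## 1 Introduction

Eslami (2026) evaluates a structural generator through a game in which an adversary chooses interventions and a critic compares real and simulated outcomes. The finite-sample theory of that game covers finitely many candidate models, and the extension to neural generators is left open.

That extension raises two questions. First, what does a small but nonzero discrepancy say about the generator's mechanisms? Second, can a generator with small discrepancy be found without optimizing over all directed acyclic graphs?

Both questions require comparing models with different causal orders. The log-likelihood ratio of two models is a sum of $d$ terms, one per mechanism. With a common order, the centered terms are martingale differences, so their errors add in squares. With different orders, the generator's mechanism for a variable may read that variable's true descendants, and the martingale structure is lost. Adding the errors in absolute value instead costs a factor of $d$ in sample size. We show that the true cost of a wrong order is logarithmic.

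**Contributions.**

1. We prove an order-free chain rule for Hellinger distance (Theorem 3) and show that its logarithmic factor is necessary (Proposition 11).
2. We characterize the value of the game against a randomized adversary by the total error of the mechanisms (Theorem 4).
3. We reduce learning a generator with an unknown, possibly dense graph to $O(d^2)$ classification problems, at a nearly minimax rate (Theorem 7 and Proposition 8).
4. We derive worst-case guarantees for unseen combinations of targets, and a falsification test with nearly linear sample size (Corollaries 9 and 10).

## 2 Background and related work

### 2.1 Falsification by intervention

Eslami (2026) and Khanzadeh et al. (2026) eliminate candidate models with interventions on which they disagree. Acharya et al. (2018) learn and test discrete causal networks in worst-intervention distance. They allow some confounding, but need bounded in-degree and a graph that is known or common to both models.

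### 2.2 Chain rules

Jayram (2009) proved a Hellinger chain rule for two laws factorized in the same order. Daskalakis and Pan (2017) and Ding et al. (2021) bound divergences between Bayesian networks through local marginals, using a factorization common to both laws. Our inequality compares the mechanisms themselves, each in its own order. We know of no earlier inequality of this kind.

### 2.3 Neural causal discovery

DCDI (Brouillard et al., 2020) optimizes a score under an acyclicity constraint. Its guarantee concerns the population optimum and assumes faithfulness. ENCO (Lippe et al., 2022) drops the constraint and converges under conditions on every edge, given arbitrarily accurate conditional distributions. Greedy ordering is known to work under restrictions on residual variances or on the noise (Gao et al., 2020; Rolland et al., 2022). Olko et al. (2025) document how violations of faithfulness limit neural methods.

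Standard likelihood theory gives our statistical rate for an estimator that maximizes over all acyclic graphs. What is new is attaining it with polynomially many supervised fits, for arbitrary mechanism classes and with no condition on edge strengths.

### 2.4 Contrastive estimation

Estimating a density by classifying it against noise is due to Gutmann and Hyvärinen (2012). That a ratio of regimes isolates the intervened mechanism is used by Bravo-Hermsdorff et al. (2023) and Buchholz et al. (2023). Our critic combines these two ideas.

## 3 Problem formulation

### 3.1 Generators and mechanisms

Each variable $X_j$, $j=1,\dots,d$, takes values in a standard Borel space with a known probability measure $\nu_j$. Densities are taken with respect to these measures.

A *model* $M$ consists of an order on the variables and conditional densities $p_j(\cdot\mid x)$, each depending only on earlier variables. We write $p_j(x)=p_j(x_j\mid x)$, so the joint density is $\prod_jp_j(x)$. A hard intervention $q$ fixes some coordinates and deletes their factors, giving the law $P_M^q$. The true system is a model $M_\star$.

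Dependence on the parents is unrestricted. We constrain only the family $\mathcal G_j$ of single-variable densities that a mechanism may output. All models under comparison use the same families.

**Assumption 1 (Finite output resolution).** There is $K\ge2$ such that, for all $j$ and all $f,g\in\mathcal G_j$,
$$f\le K,\qquad \|f-g\|_\infty^2\le K\|f-g\|_{2}^2,$$
where $\|\cdot\|_2$ is the norm of $L^2(\nu_j)$. The families are called *positive* if also $f\ge1/K$.

The assumption holds for all distributions on $K$ symbols with $\nu_j$ uniform, including deterministic ones. It also holds for Gaussian outputs whose means and positive variances lie in a compact set, when $\nu_j$ is a Gaussian of strictly larger variance. In that case the density is Lipschitz in the two parameters in supremum norm, and Cauchy–Schwarz bounds the differences of the first two moments by the $L^2$ distance.

### 3.2 The randomized adversary

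Fix $\alpha\in(0,1/2]$. The mixed strategy $\pi$ targets each variable independently with probability $\alpha$ and draws its value from $\nu_j$. Let $S_j$ indicate that $j$ was targeted. With $H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$, define
$$V(M,M')=\mathbb E_{q\sim\pi}H^2(P_M^q,P_{M'}^q),$$
$$\mathcal E(M,M')=\mathbb E\min\Big\{1,\sum_j\Big(\sqrt{p_j(X)}-\sqrt{p_j'(X)}\Big)^2\Big\}.$$
In $\mathcal E$, the sample $X$ comes from $M$ under a random intervention.

The quantity $V$ is global. For every class of critics bounded by $B$, the expected integral probability metric under $\pi$ is at most $2B\sqrt V$. The quantity $\mathcal E$ compares mechanisms one at a time.

### 3.3 Conventions

The letters $c,C$ denote positive absolute constants. The symbol $\lesssim$ hides a factor $K^C$, or $(K/\alpha)^C$ when $\alpha$ is involved. It never hides dependence on $d$.

We use $\mathrm{TV}^2\le H^2\le\mathrm{KL}\le\chi^2$ and three further facts. For a statistic $Z$, put $h=\mathbb E_PH^2(P(\cdot\mid Z),Q(\cdot\mid Z))$. The triangle inequality through the law $P_Z\otimes Q(\cdot\mid Z)$ gives
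$$H^2(P,Q)\le2H^2(P_Z,Q_Z)+2h,\qquad h\le4H^2(P,Q).\tag{1}$$
The pointwise bound $Q\le2P+2(\sqrt P-\sqrt Q)^2$ gives
$$\mathbb E_Q\Psi\le2\mathbb E_P\Psi+4H^2(P,Q)\qquad\text{for }0\le\Psi\le2.\tag{2}$$
For product laws with coordinatewise squared distances $h_j$, we have $H^2=2-2\prod_j(1-h_j/2)$, so
$$\tfrac12\min\Big\{1,\sum_jh_j\Big\}\le H^2\le2\min\Big\{1,\sum_jh_j\Big\}.\tag{3}$$

## 4 Population theory

### 4.1 An order-free chain rule

We begin with an exponential inequality of the kind used for self-normalized processes (de la Peña et al., 2009).

**Lemma 2 (One mechanism).** Let $f,g$ belong to a positive family. Let $Y\sim f$, $\xi=1-g(Y)/f(Y)$, and $A=20K^4$. Then $\mathbb E\exp(\lambda\xi-A\lambda^2\xi^2)\le1$ for every real $\lambda$.

*Proof.* Put $y=\lambda\xi$ and $b=\sup|y|$. Then $\mathbb Ey=0$. If $b\le1/2$, the claim follows from $e^{y-y^2}\le1+y$.

Suppose $b>1/2$. We have $\sup|\xi|\le K\|f-g\|_\infty$ and $\mathbb E\xi^2\ge\|f-g\|_2^2/K$, so $\mathbb Ey^2\ge b^2/K^4$. The event $y^2\ge b^2/(2K^4)$ therefore has probability at least $1/(2K^4)$, and on it $Ay^2/2\ge1$. Since $y-Ay^2\le1/(2A)-Ay^2/2$,
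$$\mathbb Ee^{y-Ay^2}\le e^{1/(40K^4)}\Big(1-\frac{1-e^{-1}}{2K^4}\Big)\le1.\qquad\square$$

**Theorem 3 (Order-free chain rule).** Let $P=\prod_jp_j$ and $P'=\prod_jp_j'$ be models with positive output families and arbitrary orders. Suppose that $\Delta>0$ and
$$\mathbb E_P\min\Big\{1,\sum_j\big(p_j(X)-p_j'(X)\big)^2\Big\}\le\Delta .$$
Then
$$H^2(P,P')\lesssim\Delta\log(2d).$$
Moreover, there is a model $R=\prod_jr_j$, compatible with both orders, for which $H^2(P,R)$ and $\mathbb E_P\min\{1,\sum_j(p_j(X)-r_j(X))^2\}$ satisfy the same bound.

The proof reveals a sample from $P$ in the order of $P'$. It stops when conditioning on the revealed variables first differs noticeably from intervening on them. Until then, both mechanisms are close to one that uses only their common past. An argument in the order of $P$ then shows that early stopping is rare.

*Proof.* Relabel so that $P'$ has order $1,\dots,d$, and write $\prec$ for the order of $P$. Let $\mathcal F_t=\sigma(X_1,\dots,X_t)$. Expectations are under $P$ unless marked otherwise. Put
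$$u_j=p_j(X)-p_j'(X),\qquad G=\Big\{\sum_ju_j^2\le1\Big\}.$$
Then $P(G^c)\le\Delta$ and $\mathbb E[\mathbf 1_G\sum_ju_j^2]\le\Delta$.

Let $\mu_t(\cdot\mid x_{\le t})$ have density $\prod_{j>t}p_j(x)$. This is the law of the remaining variables when the first $t$ are set by intervention. Define
$$e_t=\mathrm{TV}\big(P(\cdot\mid X_{\le t}),\,\mu_t(\cdot\mid X_{\le t})\big),\qquad\eta=\frac1{18K^2}.$$
Let $T$ be the first $t\in\{0,\dots,d-1\}$ at which $e_t>\eta$ or $P(G^c\mid\mathcal F_t)>\eta$. Set $T=d$ if there is no such $t$, and note that $e_d=0$. Put $\Omega=G\cap\{T=d\}$ and $\omega=P(\Omega^c)$. Doob's maximal inequality gives
$$\omega\le2\Delta/\eta+P(e_T>\eta).\tag{4}$$

*Step 1: a mechanism on the common past.* Fix $j$ and $x_{<j}$, and draw the other variables from $\mu_{j-1}(\cdot\mid x_{<j})$. Then $F=p_j(\cdot\mid X)$ is a random element of $\mathcal G_j$, and given $F$, the variable $X_j$ has density $F$. Generating the variables in the order $\prec$ shows that the law of $F$ depends only on those $x_i$ with both $i<j$ and $i\prec j$.

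For $g\in\mathcal G_j$, let $\operatorname{rad}(g)$ be the smallest radius of a closed $L^2$ ball about $g$ that contains $F$ with probability at least $2/3$. This function is 1-Lipschitz in $g$. From a fixed dense sequence in $\mathcal G_j$, let $r_j(\cdot\mid x)$ be the first element whose radius is at most $\inf\operatorname{rad}+\sqrt{\Delta/d}$. This choice is measurable and depends only on variables that precede $j$ in both orders.

Take $g=p_j'(\cdot\mid x_{<j})$. Two balls of probability at least $2/3$ intersect, so
$$\|g-r_j\|_2\le2\operatorname{rad}(g)+\sqrt{\Delta/d}.\tag{5}$$

With probability at least $1/3$, we have $\|F-g\|_2\ge\operatorname{rad}(g)$. By Assumption 1, the set where $(F-g)^2\ge\|F-g\|_2^2/2$ has $\nu_j$-measure at least $1/(2K)$. Since $F\ge1/K$, it follows that
$$\mu_{j-1}\big(u_j^2\ge\operatorname{rad}(g)^2/2\ \big|\ x_{<j}\big)\ge\frac1{6K^2}=3\eta.$$
On the event $\{j\le T\}\in\mathcal F_{j-1}$, passing to $P(\cdot\mid\mathcal F_{j-1})$ loses at most $\eta$, and intersecting with $G$ loses at most another $\eta$. On that event, therefore,
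$$\mathbb E[\mathbf 1_Gu_j^2\mid\mathcal F_{j-1}]\ge\eta\operatorname{rad}(g)^2/2.$$
Combining this with (5) and summing over $j$ gives
$$\mathbb E\sum_{j\le T}\|p_j'(\cdot\mid X)-r_j(\cdot\mid X)\|_2^2\le(16/\eta+2)\Delta.\tag{6}$$

*Step 2: cancellation in the true order.* Define
$$\xi_j=1-\frac{r_j(X)}{p_j(X)},\qquad Z_t=\sum_{j\le t}\xi_j,\qquad U_t=\sum_{j\le t}\xi_j^2.$$
Since $|\xi_j|\le K(|u_j|+\sqrt K\|p_j'-r_j\|_2)$, inequality (6) yields
$$v:=\mathbb E[\mathbf 1_GU_T]\lesssim\Delta.$$

Both $p_j(\cdot\mid X)$ and $r_j(\cdot\mid X)$ are determined by the $\prec$-past of $j$. Applying Lemma 2 successively along $\prec$ gives, for every *deterministic* $t$ and real $\lambda$,
$$\mathbb E\exp(\lambda Z_t-A\lambda^2U_t)\le1.\tag{7}$$
Optional stopping is unavailable, because $T$ is a stopping time for the other order. We draw two consequences from (7) instead. Set
$$s=\eta^2/40,\qquad L=2\log(4d/s),\qquad v_0=\frac{s^2}{4AL}.$$

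First take $t=d$ and $\lambda=1/s$. Restricting the expectation to $\Omega$ and using $e^y\ge1+y$ gives
$$\mathbb E[\mathbf 1_\Omega Z_d]\le s\omega+Av/s.\tag{8}$$

Next take $\lambda=2L/s$ and average (7) over $\pm\lambda$. Since $U_t\le U_T$ on $\Omega$,
$$\mathbb E\big[(\cosh(\lambda Z_t)-1)e^{-A\lambda^2U_t}\big]\le\mathbb E\big[1-e^{-A\lambda^2U_t}\big]\le\omega+A\lambda^2v.$$
The integrand on the left is nonnegative. On $\{Z_t>s,\ U_t\le v_0\}$ it is at least $(\cosh(2L)-1)e^{-L}\ge e^L/4$. Take a union bound over $t=1,\dots,d$, and use $4de^{-L}=se^{-L/2}$ and $L^2e^{-L/2}\le3$. This gives
$$P(Z_T>s,\ U_T\le v_0)\le s\omega+12Av/s.\tag{9}$$

*Step 3: a stopped hybrid.* Generate $X_1,X_2,\dots$ from $r_1,r_2,\dots$ until time $T$, and generate the rest from $\mu_T$. The resulting probability density is
$$Q(x)=\prod_{j\le T(x)}r_j(x)\prod_{j>T(x)}p_j(x).$$
Let $W=\log(P/Q)(X)$. Since $-\log(1-\xi)\le\xi+\xi^2/(1-\xi)$ and $1-\xi_j\ge K^{-2}$, we have $W\le Z_T+K^2U_T$. Also $K^2v_0\le s$ and $P(U_T>v_0)\le\Delta+v/v_0$. Thus (8) and (9) imply
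$$\mathbb E[\mathbf 1_\Omega W]\le s\omega+K^C\Delta,\qquad P(W>2s)\le s\omega+K^CL\Delta.$$
Using $2(1-e^{-w/2})\le\min\{w,2\}$,
$$\begin{aligned}H^2(P,Q)=2\,\mathbb E[1-e^{-W/2}]&\le\mathbb E[\mathbf 1_\Omega W]+2s\omega+2P(W>2s)\\&\le5s\omega+K^CL\Delta.\end{aligned}\tag{10}$$

*Step 4: early stopping is rare.* Under $Q$, the conditional law given $\mathcal F_T$ is $\mu_T$. By (1),
$$\eta^2P(e_T>\eta)\le\mathbb Ee_T^2\le4H^2(P,Q).$$
Hence (4) gives $\omega\le2\Delta/\eta+4H^2(P,Q)/\eta^2$. Substitute this into (10). The coefficient of $H^2(P,Q)$ on the right is $20s/\eta^2=1/2$, so that term can be absorbed. We obtain
$$H^2(P,Q)+\omega\lesssim\Delta\log(2d).\tag{11}$$

*Step 5: from the hybrid to $P'$ and $R$.* Put $Y_t=K\sum_{j\le t}\|p_j'-r_j\|_2^2$. Its increments are $\mathcal F_{j-1}$-measurable and bound $\chi^2(r_j\|p_j')$. Let $T'$ be the largest $t\le T$ with $Y_t\le1$. This is a stopping time. Define
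$$Q'=\prod_{j\le T'}r_j\prod_{j>T'}p_j'.$$

The laws $Q$ and $Q'$ agree on $\mathcal F_{T'}$ and have equal densities on $\{T'=d\}$. Hence $H^2(Q,Q')\le2Q(T'<d)$. The usual chain rule in the order $1,\dots,d$ gives $\mathrm{KL}(Q'\|P')\le\mathbb E_QY_{T'}$. With $\Psi=Y_{T'}+\mathbf 1\{T'<d\}\in[0,2]$, it follows that
$$H^2(Q,P')\le4\mathbb E_Q\Psi.$$
Markov's inequality gives $\mathbb E_P\Psi\le2\mathbb EY_T+\omega$. Now (2), (6) and (11) give $H^2(Q,P')\lesssim\Delta\log(2d)$, and the triangle inequality proves the first claim.

Similarly, $H^2(Q,R)\le2Q(T<d)$, which is bounded by (2) and (11). Finally, $\sum_j(p_j(X)-r_j(X))^2\le K^2U_T$ on $\Omega$. The truncated mechanism error of $R$ is therefore at most $\omega+K^2v$. $\square$

### 4.2 What the adversary certifies

Randomization supplies the positivity that Theorem 3 needs. It also exposes each mechanism separately.

**Theorem 4 (Value of the randomized game).** Any two models satisfying Assumption 1 obey
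$$\mathcal E(M,M')\ \lesssim\ V(M,M')\ \lesssim\ \log(2d)\,\mathcal E(M,M').$$

*Proof.* Under $M$ and $\pi$, the pair $(S,X)$ has density
$$\prod_j\alpha^{S_j}\big((1-\alpha)p_j(x)\big)^{1-S_j}.$$
The targets and their values have the same law in both models. Thus $V$ is the squared Hellinger distance between the two laws of $(S,X)$.

Summing over $S$ shows that $X$ follows the model with mechanisms $m_j=\alpha+(1-\alpha)p_j$. Its output families are positive, with constant $\max\{K,1/\alpha\}$. Given $X=x$, the labels $S_j$ are *independent*, with laws $c_{p_j}(\cdot\mid x)$, where
$$c_f(1\mid x)=\frac{\alpha}{\alpha+(1-\alpha)f(x)},\qquad c_f(0\mid x)=1-c_f(1\mid x).\tag{12}$$

The square roots of these two probabilities are $\cos\theta$ and $\sin\theta$, with $\theta=\arctan\sqrt{(1-\alpha)f/\alpha}$. For $f\le K$, the derivative of $\theta$ with respect to $\sqrt f$ is bounded above and below by powers of $K/\alpha$. Consequently,
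$$\big(\sqrt{f(x)}-\sqrt{g(x)}\big)^2\lesssim H^2\big(c_f(\cdot\mid x),c_g(\cdot\mid x)\big)\lesssim\big(\sqrt{f(x)}-\sqrt{g(x)}\big)^2.\tag{13}$$

Let $h$ be the expected squared Hellinger distance between the two conditional laws of $S$ given $X$. By (3) and (13), $\mathcal E\lesssim h\lesssim\mathcal E$. The lower bound follows from $h\le4V$ in (1).

For the upper bound, note that $(m_j-m_j')^2\le4K(\sqrt{p_j}-\sqrt{p_j'})^2$. Theorem 3 bounds the squared distance between the two laws of $X$ by a multiple of $\mathcal E\log(2d)$. The first inequality in (1) completes the proof. $\square$

The lower bound has no dependence on $d$. A generator that survives at level $\varepsilon^2$ has truncated error $O(\varepsilon^2)$ summed over all its mechanisms. Its order is also nearly valid, in the following sense.

**Corollary 5 (Validity of the order).** Suppose the output families are positive and $V(M_\star,M)\le\varepsilon^2$, with $\varepsilon>0$. Then some model $M^\circ$, compatible with the orders of both $M_\star$ and $M$, satisfies $V(M_\star,M^\circ)\lesssim\varepsilon^2\log(2d)$.

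*Proof.* By Theorem 4, Theorem 3 applies to the two laws of $X$ with $\Delta\lesssim\varepsilon^2$. Its mechanisms have the form $r_j=\alpha+(1-\alpha)p_j^\circ$, which defines $M^\circ$. Positivity gives $(\sqrt{p_j}-\sqrt{p_j^\circ})^2\lesssim(m_j-r_j)^2$. The two bounds on $R$, together with (3) and (13), control both terms in (1). $\square$

## 5 Finite-sample theory

### 5.1 Empirical objective and algorithm

Let $p_j$ now denote the true mechanisms. For each $j$, let $\mathcal P_j$ be a class of candidate mechanisms. Write $\mathcal P_j(I)$ for those whose parents lie in $I$, and assume that $\mathcal P_j(\varnothing)$ is nonempty.

Given $n$ independent samples under $\pi$, formula (12) turns each candidate into a critic that guesses whether $X_j$ was randomized. Its cross-entropy loss is
$$\mathcal L_j(f)=-\sum_{i=1}^n\log c_f\big(S_j^{(i)}\mid X^{(i)}\big).$$
A *fit* minimizes this loss over some $\mathcal P_j(I)$, to within $n\varepsilon_{\rm opt}$. For a neural network, a fit is binary classification with masked inputs.

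**Algorithm 1 (Greedy target classification).**

1. For every $j$, fit over all of $\mathcal P_j$ and record the loss $b_j$. Set $I=\varnothing$.
2. For every $j\notin I$, fit $f_{j,I}$ over $\mathcal P_j(I)$.
3. Choose the $j\notin I$ with the smallest score $\mathcal L_j(f_{j,I})-b_j$. Set $\widehat p_j=f_{j,I}$ and add $j$ to $I$.
4. Repeat steps 2 and 3 until $I$ contains every variable. Return $\widehat M=(\widehat p_j)_j$.

The output is acyclic by construction, and at most $d(d+3)/2$ fits are used.

### 5.2 Sample complexity

Suppose each $\mathcal P_j$ contains a supremum-norm cover of radius $\alpha/n^2$ and size at most $e^k$. For a class with $r$ parameters in $[-1,1]$ and a $\Lambda$-Lipschitz parametrization, $k=O(r\log(2+\Lambda n/\alpha))$.

To allow misspecification, let $(f_j^\circ)_j$ be any acyclic choice of candidates, and put
$$a=\max_j\mathbb E\,\chi^2\big(c_{p_j}(\cdot\mid X)\,\big\|\,c_{f_j^\circ}(\cdot\mid X)\big).$$
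If the true mechanisms are candidates, we may take $a=0$. Finally, define
$$h_j(f)=\mathbb EH^2\big(c_{p_j}(\cdot\mid X),c_f(\cdot\mid X)\big),\qquad\beta=k+\log(3d/\delta).$$

**Lemma 6 (Greedy errors do not accumulate).** Suppose that, for each $j$, the $n$ pairs $(X,S_j)$ are i.i.d. and $S_j$ given $X$ has law $c_{p_j}$. With probability at least $1-\delta$,
$$\max_jh_j(\widehat p_j)\le2(a+\varepsilon_{\rm opt})+(5\beta+6)/n.$$

*Proof.* Write $D_j(f)=\mathcal L_j(f)-\mathcal L_j(p_j)$. We first show that, with probability at least $1-\delta$, for all $j$ and all $f\in\mathcal P_j$,
$$D_j(f)\ge-\beta-2,\qquad nh_j(f)\le D_j(f)+2\beta+4,\qquad D_j(f_j^\circ)\le na+\beta.\tag{14}$$
This is the usual bracketing argument (Wong and Shen, 1995). If $g$ is the cover element assigned to $f$, then $\bar c=c_g+n^{-2}$ satisfies $c_f\le\bar c\le c_f+2n^{-2}$. For one observation,
$$\mathbb E\frac{\bar c}{c_{p_j}}\le1+\frac2{n^2},\qquad\mathbb E\sqrt{\frac{\bar c}{c_{p_j}}}\le1-\frac{h_j(f)}2+\frac2n,\qquad\mathbb E\frac{c_{p_j}}{c_{f_j^\circ}}\le1+a.$$
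The product of any of these quantities over the sample exceeds $e^\beta$ times its mean with probability at most $e^{-\beta}$. A union bound over at most $3de^k$ products gives (14).

Now consider any iteration, whatever choices were made before it. Let $\ell$ be the first variable outside $I$ in the order of $(f_j^\circ)_j$. All its predecessors lie in $I$, so $f_\ell^\circ\in\mathcal P_\ell(I)$. By the first and third bounds in (14), its score is at most $n(a+\varepsilon_{\rm opt})+2\beta+2$.

The chosen variable $j$ has no larger score, and $b_j\le\mathcal L_j(p_j)+n(a+\varepsilon_{\rm opt})+\beta$. Thus
$$D_j(\widehat p_j)\le2n(a+\varepsilon_{\rm opt})+3\beta+2.$$
The second bound in (14) finishes the proof. $\square$

The lemma does not say that the selected order is correct. Without a lower bound on edge strengths, no method can guarantee that. Theorem 4 makes it unnecessary.

**Theorem 7 (Learning without graph search).** Under Assumption 1, with probability at least $1-\delta$,
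$$V(M_\star,\widehat M)\ \lesssim\ d\log(2d)\Big(\frac{k+\log(3d/\delta)}n+a+\varepsilon_{\rm opt}\Big).$$

*Proof.* By (13), $\mathcal E(M_\star,\widehat M)\lesssim\sum_jh_j(\widehat p_j)$. Apply Lemma 6 and Theorem 4. $\square$

For fixed $K$ and $\alpha$, and $k\ge\log d$, the statistical term is optimal up to the factor $\log(2d)$.

**Proposition 8 (Lower bound).** Let $d\ge100$, $k=2^\ell$ with $\ell\le d/2$, and $0<\varepsilon\le1/25$. There is a class of binary models on one known graph, with at most $2^k$ mechanisms per variable, for which the following holds. Any learner that achieves $V(M_\star,\widehat M)\le\varepsilon^2$ with probability $2/3$ throughout the class needs $n\ge cdk/\varepsilon^2$ samples. This remains true if it chooses every hard intervention adaptively.

*Proof.* Let $z$ consist of $\ell$ uniform root bits. The other $N=d-\ell$ variables take values $\pm1$, with densities $1+\gamma\theta_{j,z}x_j$. Here $\theta\in\{\pm1\}^{Nk}$ and $d\gamma^2=600\varepsilon^2\le1$.

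The Varshamov–Gilbert bound gives at least $2^{Nk/8}$ sign vectors at pairwise Hamming distance at least $Nk/8$. Under $\pi$, the roots remain uniform, and the other variables are independent given $z$. Each differing sign contributes at least $\gamma^2/4$ to the sum in (3). Hence distinct models in this packing satisfy
$$V\ge N\gamma^2/64>4\varepsilon^2.$$
Since $\sqrt V$ obeys the triangle inequality, a successful learner identifies $\theta$.

Under any hard intervention, the KL divergence between two of these models is at most $3d\gamma^2=1800\varepsilon^2$. The chain rule bounds the divergence between adaptive transcripts by $1800n\varepsilon^2$. Fano's inequality now gives $n\varepsilon^2\ge cdk$. $\square$

### 5.3 Unseen combinations of targets

The algorithm also applies to experiments that perturb one variable at a time. It then yields a worst-intervention guarantee.

**Corollary 9 (From single targets to combinations).** Suppose the output families are positive, the true mechanisms are candidates, and $\varepsilon_{\rm opt}=0$. Take $n$ observational samples and, for each $j$, $n$ samples with only $X_j$ randomized according to $\nu_j$. Algorithm 1, run with $\alpha=1/2$, gives a generator such that, with probability at least $1-\delta$,
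$$\sup_qH^2(P_{M_\star}^q,P_{\widehat M}^q)\lesssim K^{2b}\,d\log(2d)\,\frac{k+\log(3d/\delta)}n$$
for every $b$. The supremum runs over interventions on at most $b$ targets whose values are drawn from a density bounded by $K^b$. For $K$-symbol variables with uniform $\nu_j$, this includes every hard intervention on at most $b$ targets.

*Proof.* Let $P$ be the observational density. Randomizing $X_j$ gives the density $P/p_j$. Form the labelled sample for $j$ by choosing between these two regimes with fair coins. The label then has conditional law (12) with $\alpha=1/2$, and the law of $X$ dominates $P/2$. Lemma 6 and (13) give $\mathbb E_P(p_j-\widehat p_j)^2\lesssim\beta/n$ for all $j$.

Each permitted intervention yields a joint density at most $K^{2b}P$. For each value of its targets, apply Theorem 3 to the remaining variables, and then average over those values. $\square$

### 5.4 Falsification without a model class

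**Corollary 10 (Nearly linear falsification).** Let $M$ be a given model on $K$-symbol variables with uniform $\nu_j$, and let $M_\star$ be any model on the same variables. For fixed $K$ and $\alpha$, $\widetilde O(d/\varepsilon^2)$ interventional samples distinguish $V(M,M_\star)=0$ from $V(M,M_\star)\ge\varepsilon^2$ with probability $2/3$.

*Proof.* Choose $j$ uniformly and simulate $X$ from $M$ under $\pi$. Let $h\in[0,2]$ be the squared Hellinger distance between the two mechanisms of $X_j$ at $X_{-j}$. Under the null hypothesis, $h=0$. Since $\mathcal E(M,M_\star)\le Kd\,\mathbb Eh$, Theorem 4 shows that under the alternative
$$\mathbb Eh\ge\tau:=\frac{(\alpha/K)^C\varepsilon^2}{d\log(2d)}.$$

We use Levin's work-investment strategy (see Goldreich, 2017). Put $J=\lceil\log_2(2/\tau)\rceil$. Under the alternative, some $\ell\in\{0,\dots,J\}$ satisfies
$$\Pr(h>2^{-\ell})\ge\frac{2^\ell\tau}{4(J+1)}.$$
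For every $\ell$, draw $\lceil12(J+1)/(2^\ell\tau)\rceil$ pairs $(j,X)$. With probability at least $1-e^{-3}$, some pair has $h>2^{-\ell}$ at its level.

For each pair, fix $X_{-j}$ in the real system and test $h=0$ against $h>2^{-\ell}$. Reject if any test rejects. An empirical law from $m$ samples has expected squared Hellinger error at most $K/m$. Thus $O(K2^\ell J)$ samples and a majority vote make the error small enough for a union bound over all tests. The total number of samples is $O(KJ^3/\tau)$. $\square$

## 6 Worked example: the price of a wrong order

With a common order, the chain rule has no factor depending on $d$. With opposite orders, a system can make many attempts at a rare event while its mechanisms disagree with the generator's on only one attempt.

**Proposition 11 (The logarithm is necessary).** Fix an even $K\ge2$. Along a sequence $d\to\infty$, there are models $P,P'$ on $\{1,\dots,K\}^d$, with opposite orders and mechanism densities in $[3/4,5/4]$, such that
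$$\mathrm{TV}(P,P')\to1,\qquad\mathbb E_P\sum_j\big(p_j(X)-p_j'(X)\big)^2\le\frac{C(\log\log d)^2}{K\log d}.$$

*Proof.* Take $m$ large depending on $K$, and put $\gamma=m^{4/m}-1=O(\log m/m)$. Define two densities relative to the uniform law. The *tilted* density is $1-\gamma$ at symbol 1 and $1+\gamma/(K-1)$ elsewhere. The *signalling* density is $5/4$ on even symbols and $3/4$ on odd symbols.

A block consists of $Km$ lottery variables followed by $1000m$ signal variables. We use three terms:

- The block *wins* if no lottery variable equals 1.
- It is *flagged* if more than $9/16$ of its signal variables are even.
- It is *marked* if exactly one of these two events occurs.

A uniform block wins with probability $w=(1-1/K)^{Km}\in[4^{-m},e^{-m}]$. A tilted block wins with probability at least $w(1+\gamma)^m=wm^4$. By Hoeffding's inequality, the flag misreports whether the signalling or the uniform density was used with probability at most $e^{-7m}$. Take $N=\lceil m^{-3}/w\rceil$ blocks, so that $m/2\le\log d\le2m$.

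*The model $P$ runs forward.* Let $J$ be the first winning block, or $N$ if none wins. Lotteries are tilted through block $J$ and uniform afterward. The signalling density is used in block $J$ if that block loses, and in every later block that wins. All other signals are uniform. Each rule depends only on earlier variables.

*The model $P'$ runs backward.* All signals are uniform. A lottery is tilted if some block of larger index is marked, and is uniform otherwise.

Under $P$, all flags are correct with probability at least $1-Ne^{-7m}$. In that case $J$ is the only marked block. Under $P'$, blocks are uniform until a mark appears, so any mark has probability at most $N(w+e^{-7m})\to0$. Hence $\mathrm{TV}(P,P')\to1$.

When all flags are correct, the mechanisms differ only in the lottery of block $J$ and where $P$ signals. The expected squared error has four parts:

- If $J$ wins, its lottery contributes $Km\gamma^2/(K-1)^2\le4m\gamma^2/K$.
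- No block wins with probability at most $e^{-m}$, and the cost is then at most $(K+1000)m$.
- The expected number of later wins is at most $Nw\le2m^{-3}$, and each costs at most $1000m$.
- Outcomes with an incorrect flag contribute at most $dNe^{-7m}\le e^{-m}$.

The sum is $O(\log^2m/(Km))$ for large $m$. $\square$

The factor in Theorem 3 must therefore be at least $cK\log d/(\log\log d)^2$. In particular, dependence on the output resolution cannot be removed, even for densities close to 1. Taking mechanisms $2p_j-1$ and $2p_j'-1$ with $\alpha=1/2$ gives the same conclusion for Theorem 4.

## 7 Failure modes and scope

**Hidden causes.** The factorization of the label posterior uses causal sufficiency. Our results do not cover latent confounding.

**Feasibility.** Every variable must be open to randomization, and the targets must be recorded. Corollary 10 further requires fixing all variables but one.

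**Worst interventions.** Theorem 7 controls an average over interventions. For general classes, a supremum cannot be controlled at polynomial cost. If a mechanism changes at one unknown configuration of $b$ uniform binary parents, any design needs order $2^b$ samples to encounter it. Exponential dependence on $b$ in Corollary 9 is therefore unavoidable. We do not claim that the dependence on $d$ in that corollary is optimal.

**Optimization.** Algorithm 1 is efficient relative to supervised classification. It does not make the training of a single neural classifier tractable.

**Constants.** The powers of $K/\alpha$ are large and have not been optimized. A factor $(\log\log d)^2$ separates Theorem 3 from Proposition 11.

## 8 Conclusion

Against an adversary who intervenes at random, a structural generator's discrepancy is its total mechanism error, up to a logarithm that cannot be removed. This holds however the generator orders its variables. Mechanisms can therefore be fitted separately, by predicting which variables were randomized, and assembled greedily at nearly the statistical rate available when the graph is known.

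## References

- Acharya, J., Bhattacharyya, A., Daskalakis, C., and Kandasamy, S. (2018). Learning and testing causal models with interventions. arXiv:1805.09697.
- Bravo-Hermsdorff, G., Watson, D., Yu, J., Zeitler, J., and Silva, R. (2023). Intervention generalization: a view from factor graph models. arXiv:2306.04027.
- Brouillard, P., Lachapelle, S., Lacoste, A., Lacoste-Julien, S., and Drouin, A. (2020). Differentiable causal discovery from interventional data. *NeurIPS*.
- Buchholz, S., Rajendran, G., Rosenfeld, E., Aragam, B., Schölkopf, B., and Ravikumar, P. (2023). Learning linear causal representations from interventions under general nonlinear mixing. *NeurIPS*.
- Daskalakis, C., and Pan, Q. (2017). Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. arXiv:1612.03164.
- de la Peña, V., Lai, T. L., and Shao, Q.-M. (2009). *Self-Normalized Processes*. Springer.
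- Ding, M., Daskalakis, C., and Feizi, S. (2021). GANs with conditional independence graphs: on subadditivity of probability divergences. arXiv:2003.00652.
- Eslami, M. (2026). Adversarial causal intervention falsification. arXiv:2608.06427.
- Gao, M., Ding, Y., and Aragam, B. (2020). A polynomial-time algorithm for learning nonparametric causal graphs. *NeurIPS*.
- Goldreich, O. (2017). *Introduction to Property Testing*. Cambridge University Press.
- Gutmann, M., and Hyvärinen, A. (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR* 13.
- Jayram, T. S. (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. *APPROX-RANDOM*.
- Khanzadeh, S., Platnick, D., Alirezaie, M., and Rahnama, H. (2026). Certifying interventional agreement among observationally equivalent causal models. arXiv:2609.32247.
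- Lippe, P., Cohen, T., and Gavves, E. (2022). Efficient neural causal discovery without acyclicity constraints. arXiv:2107.10483.
- Olko, M., Gajewski, M., Wojciechowska, J., Morzy, M., Sankowski, P., and Miłoś, P. (2025). Since faithfulness fails: the performance limits of neural causal discovery. arXiv:2502.16056.
- Rolland, P., Cevher, V., Kleindessner, M., Russell, C., Janzing, D., Schölkopf, B., and Locatello, F. (2022). Score matching enables causal discovery of nonlinear additive noise models. *ICML*.
- Wong, W. H., and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics* 23.
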